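# One negation makes decision tree heuristics fail in the smoothed setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy heuristics such as ID3 and CART learn monotone depth-$k$ decision trees with hypotheses of depth $\mathrm{poly}(k)$. For general depth-$k$ targets, Blanc, Lange, Qiao, and Tan (2021) showed that these heuristics can need depth $2^{\Omega(k)}$, even under smoothed product distributions. Their targets are built from long parities, which leaves open whether smoothing helps with targets that are only mildly non-monotone.

We show that a single negation already causes failure. We construct depth-$k$ targets $g\wedge\neg h$, with $g$ and $h$ monotone, on which the heuristics have error $\frac12-o(1)$ up to depth $2^{\tilde\Omega(\sqrt k)}$ under the smoothed uniform distribution. This holds even if each node may choose among its $2^{\tilde\Omega(\sqrt k)}$ best splits. In that form the exponent is optimal: for every one-negation target, $2^{\tilde O(\sqrt k)}$ choices per node suffice to reach small error at depth $O(k^2)$.

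## 1 Introduction

ID3, C4.5, and CART grow a decision tree from the root down. At each node they score the variables by *purity gain*, the amount by which a query lowers a concave measure of uncertainty about the label, and they split on the best one. One would like to know when a target of depth $k$ leads them to an accurate tree of comparable depth.

The parity of two uniform bits shows that some assumption is needed, since every variable then has gain zero [KM96]. There are two standard ways to exclude this example: randomly perturb the distribution, or require the target to be monotone. This paper asks whether the first allows us to relax the second.

> *Under a smoothed product distribution, do greedy heuristics learn depth-$k$ targets with few negations using depth $\mathrm{poly}(k)$?* $\quad(\diamondsuit)$

### 1.1 Background and prior work

**The smoothed setting.** In the model of Kalai, Samorodnitsky, and Teng [KST09], each marginal of a product distribution receives an independent random perturbation. Brutzkus, Daniely, and Malach [BDM20] proved that ID3 then learns $k$-juntas at depth $k$, and conjectured an extension to depth-$k$ trees. Blanc, Lange, Qiao, and Tan [BLQT21] refuted the conjecture with a $2^{\Omega(k)}$ lower bound that holds under every balanced product distribution.

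**Monotone targets.** For monotone depth-$k$ targets, the standard heuristics reach any constant error with trees of size $2^{\mathrm{poly}(k)}$, under any product distribution [BLT20a, BLT20b, BLMT22]. The same potential argument, applied one level at a time, gives depth $\mathrm{poly}(k)$.

The authors of [BLQT21] note that their targets are non-monotone, and they ask whether broad natural classes escape their lower bound. The usual measure of non-monotonicity is the number of NOT gates needed to compute a function [Mar58, BCO+15]. Their targets restrict to parities of $\Omega(k)$ bits, so they need $\log_2k-O(1)$ NOT gates. With a constant number of NOT gates, their construction forces only constant depth.

### 1.2 This work: A lower bound with one negation

We answer $(\diamondsuit)$ negatively for the smallest nonzero number of negations.

**Theorem 1 (Main result; informal).** *There are depth-$k$ targets with one negation on which, under the smoothed uniform distribution, every impurity-based heuristic has error $\frac12-o(1)$ up to depth $2^{\tilde\Omega(\sqrt k)}$. This remains true if each node may use any of its $2^{\tilde\Omega(\sqrt k)}$ best splits.*

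To our knowledge, no superpolynomial depth lower bound was known in the smoothed setting for any constant number of negations. Our second result shows that the exponent in Theorem 1 is the right one.

**Theorem 2 (Optimality; informal).** *For every depth-$k$ target with one negation and every smoothed product distribution, there is an accurate tree of depth $O(k^2)$ in which each node uses one of its $2^{\tilde O(\sqrt k)}$ best splits.*

The Top-$K$ algorithm of [BLP+23] optimizes over trees that use one of the $K$ best splits at each node. Our theorems show that the value of $K$ it needs to learn one-negation targets at polynomial depth is $2^{\tilde\Theta(\sqrt k)}$. For monotone targets, $K=1$ is enough.

### 1.3 Related Work

Blais et al. [BCO+15] studied the learnability of circuits with few negations. Chen et al. [CGL+24] showed that one-negation functions of $n$ bits can be distinguished from random functions in time $2^{\tilde O(n^{1/3})}$. Their result suggests that constructions with $O(k)$ addressing bits, like that of [BLQT21], cannot pass the exponent $k^{1/3}$. Ours has $2^{\tilde\Theta(\sqrt k)}$ addressing bits and reads only $k$ of them. Splitting by influence, a different criterion from purity gain, has guarantees for all targets [BLT20a, SGBH26].

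We borrow several ideas. The use of memory bits to distract the heuristic is from [BLQT21]. Our random marks are a form of Talagrand's random DNF [Tal96] and of min-wise hashing [Bro97]. Benjamini, Schramm, and Wilson [BSW05] used percolation to build monotone functions that are cheap to evaluate. Our use of duality to remove Fourier coefficients is in the spirit of approximate resilience [DFT+15]. The main new ingredient is Lemma 9, an $L^1$ inequality for critical percolation.

## 2 Preliminaries

Let $\mathcal D_p$ be the product distribution on $\{0,1\}^n$ with means $p$. It is *$\delta$-balanced* if $p\in[\delta,1-\delta]^n$. The *$c$-smoothed distribution with center $\hat p$* has $p=\hat p+\Delta$, where the $\Delta_i$ are independent and uniform on $[-c,c]$. When every $\hat p_i=\frac12$, we call it the $c$-smoothed uniform distribution.

We identify a function with its multilinear extension. Thus $f(p)=\mathbb E_{\mathcal D_p}[f]$ and $\partial_if(p)=f_{x_i=1}(p)-f_{x_i=0}(p)$. We write $f_\pi$ for $f$ under a restriction $\pi$.

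Of an *impurity function* $\mathscr G:[0,1]\to[0,1]$ we require only strict concavity. This covers entropy, the Gini index, and $2\sqrt{t(1-t)}$. The *gain* of $x_i$ is
$$\mathscr G(f(p))-p_i\,\mathscr G(f_{x_i=1}(p))-(1-p_i)\,\mathscr G(f_{x_i=0}(p)).$$

**Definition 1 ($K$-greedy trees).** A tree is *$K$-greedy* if at every internal node, with restriction $\pi$, fewer than $K$ variables have strictly larger gain on $f_\pi$ than the queried variable.

Impurity-based heuristics output $1$-greedy trees. As in [BLQT21], gains are computed exactly.

**Lemma 1.** *If $\mathcal D_p$ is $\delta$-balanced and $|\partial_if(p)|<\delta|\partial_jf(p)|$, then $x_j$ has strictly larger gain than $x_i$.*

*Proof.* The two conditional means for $x_j$ lie on opposite sides of $f(p)$, each at distance at least $\delta|\partial_jf(p)|$. Those for $x_i$ lie strictly between them, where $\mathscr G$ is strictly above the chord joining the two points for $x_j$. Both pairs have weighted average $f(p)$, so the expected impurity is strictly larger after querying $x_i$. ∎

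A function *has one negation* if it is computed by a circuit, of any size, with AND gates, OR gates, constants, and at most one NOT gate. A set is *order-convex* if it contains every point lying between two of its points.

**Fact 2.** *A function with one negation changes value at most three times along any increasing chain. If $f^{-1}(1)$ is order-convex, then $f=g\wedge\neg h$ with $g,h$ monotone.*

*Proof.* Along a chain the NOT gate switches at most once, and the output is nondecreasing before and after the switch. For the second claim, let $g(x)=1$ if some accepted point is $\le x$, and let $h(x)=1$ if no accepted point is $\ge x$. ∎

Until Section 6, probabilities over inputs are uniform unless marked otherwise. Put $\chi_i=2x_i-1$, $\chi_S=\prod_{i\in S}\chi_i$, and $\hat q(S)=\mathbb E[q\chi_S]$. Define
$$\|q\|_*^2=\sum_S2^{-|S|}\hat q(S)^2=\mathbb E[q(x)q(x')],$$
where $x'$ is obtained from $x$ by flipping each bit independently with probability $\frac14$.

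**Lemma 3.** *For the $c$-smoothed uniform distribution, $\mathbb E_\Delta\big[q(p)^2+\sum_i(\partial_iq(p))^2\big]\le12\|q\|_*^2$.*

*Proof.* We have $q(p)=\sum_S\hat q(S)\prod_{i\in S}2\Delta_i$ and $\rho:=\mathbb E(2\Delta_i)^2\le\frac13$. By orthogonality, a set of size $s$ contributes $(\rho^s+4s\rho^{s-1})\hat q(S)^2\le12\cdot2^{-s}\hat q(S)^2$. ∎

## 3 Proof overview and formal statements of our results

Our target has addressing bits, which almost determine its value, and memory bits, which attract the heuristic. The difficulty is to give every addressing bit a tiny gain without using parities.

We put the addressing bits on the vertices of $B$ binary trees of height $H$, and call a leaf *live* if its whole root path is set to $1$. This is critical percolation. Typically there are about $B/2$ live leaves, and about $BH$ queries find them all. The set of live leaves grows with the input, yet two noisy copies of an input share a live leaf with probability only $2^{-\Omega(H)}$.

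We give the leaves random marks and accept when the least live mark lies between two thresholds. This takes one negation. The thresholds can be tuned so that each typical input is accepted with probability $\frac12$ over the marks.

We must reject atypical inputs, and doing so can expose the addressing bits. Taking $B\approx H^2$ makes these inputs exponentially rare, which gives the exponent $k^{1/3}$ (Section 4). To reach $\sqrt k$ we take $B=H\,\mathrm{polylog}\,H$. Atypical inputs are then too common to ignore, so we cancel their effect by slightly changing the acceptance probabilities of typical inputs (Section 5).

**Theorem 3 (Formal version of Theorem 1).** *Fix $c\in(0,\frac12)$. For all large $k$ there are monotone $g,h$ and an integer $M=2^{\Omega(\sqrt k/\log^2k)}$ such that:*

1. *The function $f=g\wedge\neg h$ has a decision tree of depth at most $k$.*
2. *With probability at least $1-1/M$ over the $c$-smoothed uniform distribution, for every impurity function and every $K$, every $K$-greedy tree of depth at most $M-K$ has error at least $\frac12-\frac1M$.*

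A lower bound on size follows. With $\delta=\frac12-c$, a tree with $s$ leaves goes beyond depth $d$ with probability at most $s(1-\delta)^d$. So for $K\le M/2$, error $0.49$ requires $2^{\Omega(M)}$ leaves.

**Theorem 4 (Formal version of Theorem 2).** *Fix $c,\delta,\varepsilon>0$. For all large $k$ there are $K=2^{O(\sqrt k\log^{3/2}k)}$ and $d=O(k^2)$ with the following property. Let $f$ have one negation and depth at most $k$, and let $\hat p\in[\delta+c,1-\delta-c]^n$. For every impurity function, the best $K$-greedy tree of depth at most $d$ has expected error at most $\varepsilon$ over the $c$-smoothed distribution with center $\hat p$.*

## 4 Warm-Up: The Exponent $k^{1/3}$

Let $H$ be large and $H\le B\le H^3$. Take $B$ complete binary trees with levels $0,\dots,H-1$, and place an addressing bit $x_u$ on each vertex $u$.

A vertex is *reached* if all its strict ancestors have bit $1$. A leaf is *live* if it is reached and has bit $1$. Let $R(x)$ be the set of reached vertices, $N(x)=|R(x)|$, and $Z(x)$ the number of live leaves. The *trace* of $x$ consists of $R(x)$ and the bits on it. A *trace function* is a function that depends only on the trace.

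Read the reached vertices level by level. Their signs $\chi_u$ are the steps of a simple random walk, which we continue with fresh signs when the vertices run out. Once levels $0,\dots,j-1$ have been read,
$$B+(\text{position of the walk})=\begin{cases}\text{number of reached vertices on level }j,&j<H,\\ 2Z,&j=H.\end{cases}\tag{1}$$
We will use the standard bound $e^{-t^2/2s}$ on the probability that the walk reaches height $t$ within $s$ steps.

The set of *typical* inputs is
$$\Gamma=\{x:\ 0.48B\le Z(x)\le0.52B,\ \ N(x)\le2BH\}.$$
It is order-convex because $Z$ and $N$ are nondecreasing.

**Definition 2 (Cutoffs).** A *cutoff* is a trace function $\Phi$ such that $\Phi=0$ outside $\Gamma$, $\ |\Phi-1|\le\frac1{60BH}$ on $\Gamma$, and $\|\Phi-1\|_*^2\le5\cdot2^{-H}$.

**Lemma 4.** *If a cutoff exists, then the conclusions of Theorem 3 hold with depth $3BH$ in place of $k$ and with $M=\lfloor2^{H/60}\rfloor$.*

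We prove Lemma 4 in the next three subsections.

### 4.1 The Target Has One Negation

Put $Z_0=0.48B$. For $x\in\Gamma$ and $s\in[0,0.6]$, define
$$r_s(x)=\frac{Z(x)-Z_0}{Z_0}+\frac{N(x)+Z(x)}{30BH}+s\,\Phi(x),\qquad\theta_s(x)=\frac{-\ln(1-r_s(x))}{Z(x)}.$$
Note that $0<r_s(x)<0.8$.

Give each leaf $u$ a *mark* $\xi_u\sim\mathrm{Exp}(1)$ and a uniform *address* $a_u\in[M]$, all independently. Let $\xi(x)$ be the least mark of a live leaf. Introduce memory bits $y_1,\dots,y_M$, and set $\gamma=M^{-4}$. We define $f(x,y)=1$ if and only if all of the following hold:

- (a) $x\in\Gamma$.
- (b) $\xi(x)>\theta_0(x)$.
- (c) Some live leaf $u$ has $\xi_u\le\theta_{1/2}(x)$, or has both $\xi_u\le\theta_{1/2+\gamma}(x)$ and $y_{a_u}=1$.

**Lemma 5.** *For all marks and addresses, $f$ has depth at most $3BH$, and $f^{-1}(1)$ is order-convex.*

*Proof.* To evaluate $f$, read the reached vertices, rejecting if there are more than $2BH$ of them. If $x\in\Gamma$, read the at most $B$ memory bits addressed by live leaves.

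We next show that each $\theta_s$ is nondecreasing on $\Gamma$. Let $x\le x'$ be points of $\Gamma$ with different traces, and use primes for values at $x'$. Then $N'+Z'\ge N+Z+1$, so the increase in the middle term of $r_s$ covers any decrease in $s\Phi$. Hence
$$r_s'-r_s\ge\frac{Z'-Z}{Z_0}\ge r_s\cdot\frac{Z'-Z}{Z}.$$
So both $r_s$ and $r_s/Z$ are nondecreasing. Since $-\ln(1-r)/r$ increases with $r$, the function $\theta_s$ is nondecreasing too.

Now suppose $(x,y)\le(x',y')\le(x'',y'')$ and the two outer points are accepted. The middle point satisfies (a). It satisfies (b) because $\xi(x')\ge\xi(x'')>\theta_0(x'')\ge\theta_0(x')$. Any leaf witnessing (c) for $(x,y)$ also witnesses it for $(x',y')$. ∎

### 4.2 The Address Barely Feels the Perturbation

Define the following subsets of $\Gamma$:

- $X_0$ is the set where $\theta_0<\xi(x)\le\theta_{1/2}$.
- For $a\in[M]$, $X_a$ is the set where $\theta_{1/2}<\xi(x)\le\theta_{1/2+\gamma}$ and the live leaf of least mark has address $a$.
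- $C$ is the set where at least two live leaves have marks in $(\theta_{1/2},\theta_{1/2+\gamma}]$.

The definition of $f$ gives
$$f(x,y)=\mathbf 1_{X_0}(x)+\sum_{a=1}^My_a\mathbf 1_{X_a}(x)+e(x,y),\qquad0\le e(x,y)\le\mathbf 1_C(x).\tag{2}$$
Put $\tau_0=\frac12$ and $\tau_a=M^{-5}$ for $a\ge1$, and let $q_a=\mathbf 1_{X_a}-\tau_a$.

**Lemma 6.** *The marks and addresses can be fixed so that, with probability at least $1-1/M$ over $\Delta$, for all $0\le a\le M$ and all vertices $u$,*
$$|q_a(p)|\le M^{-7},\qquad|\partial_uq_a(p)|\le M^{-7},\qquad\Pr_{\mathcal D_p}[C]\le M^{-6}.$$

*Proof.* For fixed $x\in\Gamma$, the least mark is exponential with rate $Z(x)$, so $\Pr[\xi(x)\le\theta_s(x)]=r_s(x)$. Hence for every $x$, typical or not, the mean of $q_a(x)$ over marks and addresses is $\tau_a(\Phi(x)-1)$.

If $x$ and $x'$ have no live leaf in common, then $q_a(x)$ and $q_a(x')$ are independent. For the noisy pair defining $\|\cdot\|_*$, each of the $B2^{H-1}$ leaves is live in both with probability $(3/8)^H$. Therefore
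$$\mathbb E\|q_a\|_*^2\le\tau_a^2\|\Phi-1\|_*^2+B(3/4)^H\le2^{-H/3}\le M^{-20}.$$
Also, $r_s<0.8$ implies $Z\cdot(\theta_{1/2+\gamma}-\theta_{1/2})\le6\gamma$. A union bound over pairs of live leaves shows that each $x$ lies in $C$ with probability at most $18\gamma^2$.

By Markov's inequality, we can fix distinct marks and addresses with
$$\sum_a\|q_a\|_*^2\le3(M+1)M^{-20}\qquad\text{and}\qquad\Pr[C]\le54M^{-8}.$$
By Lemma 3, the first two bounds of the lemma fail with total probability at most $36(M+1)M^{-6}$. Since $\mathbb E_\Delta\Pr_{\mathcal D_p}[C]=\Pr[C]$, the third fails with probability at most $54M^{-2}$. ∎

### 4.3 Memory Bits Have the Largest Gains

*Proof of Lemma 4.* The first conclusion follows from Lemma 5 and Fact 2. For the second, let $\delta=\frac12-c$ and suppose the bounds of Lemma 6 hold. Let $\pi$ be any restriction of memory bits. By (2), every unrestricted memory bit $y_a$ and every vertex $u$ satisfy
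$$\partial_{y_a}f_\pi(p)\ge M^{-5}-M^{-7}-M^{-6}\ge\tfrac12M^{-5},$$
$$|\partial_uf_\pi(p)|\le(M+1)M^{-7}+M^{-6}/\delta\le2M^{-6}/\delta.$$
Once $M>4/\delta^2$, Lemma 1 shows that every unrestricted memory bit has strictly larger gain than every addressing bit.

In a tree of depth at most $M-K$, at least $K$ memory bits are unrestricted at each internal node. So by induction from the root, a $K$-greedy tree of this depth queries only memory bits. At each of its leaves $\pi$, (2) gives
$$|f_\pi(p)-\tfrac12|\le M^{-7}+M(M^{-5}+M^{-7})+M^{-6}\le1/M.$$
The error is therefore at least $\frac12-\frac1M$, however the leaves are labeled. ∎

### 4.4 Proof of the Weaker Version

Take $B=10^4H^2$ and $\Phi=\mathbf 1_\Gamma$. If the walk stays within $\pm B/25$ for $2BH$ steps, then (1) and induction on the level give $x\in\Gamma$. Hence
$$\|\Phi-1\|_*^2\le\Pr[x\notin\Gamma]\le2e^{-B/(2500H)}=2e^{-4H}.$$
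So $\Phi$ is a cutoff, and Lemma 4 proves Theorem 3 with $M=2^{\Omega(k^{1/3})}$.

## 5 Proof of Theorem 3

We now construct a cutoff for a much narrower forest. Let $\ell$ be a large integer, and set
$$H=2^\ell,\qquad D=4\ell H,\qquad B=10^6\ell^3D.$$
The *closure* of a vertex set $S$ consists of $S$ and all its ancestors. Call $S$ *short* if its closure has at most $D$ vertices. Let $\mathcal V$ be the space of trace functions whose Fourier coefficients vanish on all sets that are not short.

The main step is to show that no function in $\mathcal V$ has much of its $L^1$ mass outside $\Gamma$. Hypercontractivity gives this only for events of probability $e^{-\Omega(D)}$, and the complement of $\Gamma$ is far more likely than that. We therefore argue by induction over scales. Fluctuations over $h$ levels become more likely as $h$ grows, but a short set can reach only $O(D/h)$ well-separated pieces of that height.

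### 5.1 Fluctuations at One Scale

For a vertex set $W$, put
$$Y(W)=\sum_{u\in W\cap R}\chi_u,\qquad N(W)=|W\cap R|.$$
The *cone* with apex $u$ and height $j\ge0$ consists of the vertices in the first $j$ levels of the subtree rooted at $u$. The *top cone* of height $j$ consists of the first $j$ levels of the whole forest.

For $h\in\{2,4,\dots,H\}$, let $\mathcal W_h$ be the family of unions of a top cone and at most $4D/h$ other cones, all of height at most $h$. Let $Y_h^*=\max_{W\in\mathcal W_h}|Y(W)|$.

**Lemma 7.** *Every $W\in\mathcal W_h$ satisfies $N(W)\le h(2B+Y_h^*)$.*

*Proof.* Let $W_j\in\mathcal W_h$ be obtained by cutting each cone of $W$ to height at most $j$. Then $|W_1|\le B+4D/h\le2B$.

Fix $j\ge1$. The number of reached vertices with a parent in $W_j$ is at most twice the number of ones in $W_j\cap R$, that is, at most $N(W_j)+Y(W_j)$. At least $N(W_j)-2B$ of these vertices lie in $W_j$, since only roots and apexes can lack a parent there. Every vertex of $W_{j+1}\setminus W_j$ has a parent in $W_j$. Hence $N(W_{j+1}\setminus W_j)\le2B+Y_h^*$, and summing over $j$ finishes the proof. ∎

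For $1\le i\le\ell$, define
$$z=\frac B{25\ell},\qquad\alpha_i=\frac{\ell D}{2^i},\qquad\mathcal E_i=\{x:\ Y^*_{2^i}>iz\ \text{ and }\ N(x)\le H^4\}.$$
If $U$ is closed under taking ancestors, then the bits $x_U$ determine $Y(W\cap U)$ for every $W$.

**Lemma 8.** *Let $h=2^i$ and let $U$ be closed under taking ancestors. Fix $x_U$ so that $|Y(W\cap U)|\le(i-1)z$ for all $W\in\mathcal W_h$. Then $\Pr[\mathcal E_i\mid x_U]\le e^{-200\alpha_i}$.*

*Proof.* Let $\lambda=1/(76\ell h)$. Suppose $\mathcal E_i$ occurs, and choose $W$ attaining $Y_h^*$. We may assume that all its apexes are reached, since the other cones contribute nothing.

Put $s=Y_h^*-(i-1)z>z$. Then $|Y(W\setminus U)|\ge s$, and Lemma 7 gives
$$N(W\setminus U)\le h(3B+s)\le76\ell hs=s/\lambda.$$
So for one of the two signs,
$$\pm\lambda Y(W\setminus U)-\tfrac12\lambda^2N(W\setminus U)\ \ge\ \tfrac12\lambda z\ \ge\ 260\alpha_i.\tag{3}$$

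Describe $W$ by the heights of its cones and the positions of its apexes in the reading order of reached vertices. As $N(x)\le H^4$, the number of descriptions, including the sign, is at most
$$2(h+1)\big((h+1)H^4\big)^{4D/h}\le H^{24D/h}\le e^{24\alpha_i}.$$

Now fix a description and read the reached vertices in order, ignoring positions that never occur. An apex is read no later than any vertex of its cone. So we know whether a vertex lies in $W\setminus U$ before seeing its bit, and if it does, that bit is uniform. Since $\cosh\lambda\le e^{\lambda^2/2}$, the exponential of the left side of (3) has conditional expectation at most $1$. Thus (3) holds with probability at most $e^{-260\alpha_i}$. A union bound over descriptions finishes the proof. ∎

### 5.2 Short Sets Cannot Single Out Atypical Inputs

**Lemma 9.** *Every $v\in\mathcal V$ satisfies $\mathbb E\big[|v|\mathbf 1_{\Gamma^c}\big]\le H^{-3}\,\mathbb E|v|$.*

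*Proof.* Assume $v\ne0$, and let $\mu$ be the probability measure with density $|v|/\mathbb E|v|$. Since $v$ has degree at most $D$, hypercontractivity gives $\|v\|_2\le e^D\|v\|_1$ [O'D14, Theorem 9.22]. By Cauchy–Schwarz, every function $q$ satisfies
$$\mathbb E_\mu[q]\le e^D\,\mathbb E[q^2]^{1/2}.\tag{4}$$

**Very large traces.** If $N=s\ge2BH$, then some level has at least $s/H$ reached vertices. By (1), the walk then reaches $s/(2H)$ within $s$ steps. Hence $\Pr[N=s]\le e^{-s/(8H^2)}$. For $s>H^4$ we also have $(3s)^{2D}\le e^{s/(16H^2)}$. Summing over $s$ and applying (4), we get
$$\mathbb E_\mu\big[(3N)^D\,\mathbf 1\{N>H^4\}\big]\le e^{-H^2/40}.\tag{5}$$

We will prove by induction that
$$\mu(\mathcal E_i)\le e^{-50\alpha_i}\qquad(1\le i\le\ell).\tag{6}$$
For $i=1$, Lemma 8 with $U=\emptyset$ and (4) give $\mu(\mathcal E_1)\le e^{D-100\alpha_1}\le e^{-50\alpha_1}$. Now suppose (6) holds for some $i<\ell$. Put $h=2^i$, $b=h/2$, and $m=D/b$.

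**Blocks.** We partition the forest into blocks. The *top block* consists of the first $b$ levels. Each vertex $u$ whose level is a multiple of $b$ *owns* the block of its descendants lying $b,\dots,2b-1$ levels below it, if there are any. The *parent* of that block is the block containing $u$.

Call a family $\mathcal U$ of blocks *admissible* if it contains the top block, is closed under taking parents, and has at most $m$ other blocks. We need two properties of these families.

First, the smallest parent-closed family containing the top block and covering a short set $S$ is admissible. Indeed, each of its non-top blocks meets the closure of $S$. So that closure contains $b$ vertices of the height-$b$ cone at the block's owner, and these cones are disjoint for different owners.

Second, if $U$ is the union of an admissible family, then $U$ is closed under taking ancestors, and
$$W\cap U\in\mathcal W_h\qquad\text{for every }W\in\mathcal W_{2h}.\tag{7}$$
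To see this, note that $U$ is the union of a top cone of height $b$ and the height-$h$ cones at its at most $2D/h$ owners. A nonempty intersection of two cones is a cone no taller than either, and it inherits one of their apexes; two top cones intersect in a top cone. Cones with the same apex can be merged. So $W\cap U$ is the union of a top cone and at most $2D/h+2D/h$ other cones, all of height at most $h$.

**Decomposing $v$.** The *tips* of $\mathcal U$ are its non-top blocks that have no child in $\mathcal U$. The family $\mathcal U$ is the smallest one covering $S$ exactly when it covers $S$ and every tip meets $S$. Grouping the Fourier expansion of $v$ by this family and using inclusion–exclusion gives
$$v=\sum_{\mathcal U\text{ admissible}}\ \sum_{A\subseteq\mathrm{tips}(\mathcal U)}(-1)^{|A|}\,\mathbb E[v\mid x_{\mathcal U\setminus A}].$$

Let $I_{\mathcal U}(x)$ indicate that every tip of $\mathcal U$ contains a reached vertex. Whether a block contains a reached vertex depends only on the bits in its strict ancestor blocks. So $I_{\mathcal U}$ is determined by $x_{\mathcal U\setminus A}$ for every $A$.

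If some tip has no reached vertex, its bits cannot affect the trace function $v$. The inner sum then cancels in pairs. We may therefore insert the factor $I_{\mathcal U}$ into each term. The triangle inequality and the self-adjointness of conditional expectation now give
$$\mu(\mathcal E_{i+1})\le\mathbb E_\mu\Big[\sum_{\mathcal U,A}I_{\mathcal U}(x)\,\Pr[\mathcal E_{i+1}\mid x_{\mathcal U\setminus A}]\Big].\tag{8}$$
The inner probability is with respect to the uniform distribution.

**The inductive step.** A family is determined by its tips, and at most $N(x)$ blocks contain a reached vertex. So at any $x$, the sum in (8) has at most $(3N(x))^m$ nonzero terms.

Suppose $N(x)\le H^4$ and $x\notin\mathcal E_i$, so that $Y_h^*\le iz$. Each family $\mathcal U\setminus A$ is admissible. By (7), Lemma 8 applies at scale $2h$ and bounds every term by $e^{-200\alpha_{i+1}}$. At all other points $x$, we bound every term by $1$.

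Write $\alpha=\alpha_{i+1}=\alpha_i/2$. Then $(3H^4)^m\le H^{5m}\le e^{20\alpha}$, and $m\le D$. Using (5) and the induction hypothesis,
$$\mu(\mathcal E_{i+1})\le e^{20\alpha}\big(e^{-200\alpha}+e^{-100\alpha}\big)+e^{-H^2/40}\le e^{-50\alpha}.$$
The last step uses $1\le\alpha\le\ell D=o(H^2)$. This proves (6).

Finally, if $N(x)\le H^4$ and $x\notin\mathcal E_\ell$, then every top cone $W$ has $|Y(W)|\le\ell z=B/25$. By (1), this implies $x\in\Gamma$. Hence $\mu(\Gamma^c)\le e^{-200\ell^2}+e^{-H^2/40}\le H^{-3}$. ∎

### 5.3 Constructing the Cutoff

**Lemma 10.** *A cutoff exists for the parameters of this section.*

*Proof.* By Lemma 9, the functional $v\mapsto\mathbb E[v\mathbf 1_{\Gamma^c}]$ on $\mathcal V$ is bounded in absolute value by the seminorm $2H^{-3}\,\mathbb E[|v|\mathbf 1_\Gamma]$. By the Hahn–Banach theorem, it extends to all trace functions with the same bound. Write the extension as $v\mapsto\mathbb E[v\psi]$, where $\psi$ is a trace function. Testing it on indicators of single traces shows that $|\psi|\le2H^{-3}\mathbf 1_\Gamma$.

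Set $\Phi=\mathbf 1_\Gamma+\psi$. The first two requirements of Definition 2 hold because $BH=o(H^3)$. By construction, $\mathbb E[\Phi v]=\mathbb E[v]$ for all $v\in\mathcal V$.

Given the trace, the unreached bits are uniform. So the conditional expectation of $\chi_S$ given the trace is $v_S=\chi_S\mathbf 1\{S\subseteq R\}$, and $\hat\Phi(S)=\mathbb E[\Phi v_S]$. The function $v_S$ depends only on the closure of $S$, so it lies in $\mathcal V$ when $S$ is short. In that case $\hat\Phi(S)=\mathbb E[v_S]=\mathbb E[\chi_S]$. Thus $\hat\Phi(\emptyset)=1$, and $\hat\Phi$ vanishes on nonempty short sets.

For every $S$ we have $|\hat\Phi(S)|\le2\Pr[x\in\Gamma,\ S\subseteq R]$. Summing this bound gives
$$\sum_{|S|\le H}|\hat\Phi(S)|\le2(2BH+1)^H\le2\cdot2^{3\ell H}.$$
If $|S|\le H$ and $S$ is not short, then $S\subseteq R$ forces at least $D-H$ bits to be $1$, so $|\hat\Phi(S)|\le2\cdot2^{H-D}$. Combining these bounds, and using Parseval's identity for the sets with $|S|>H$, we obtain
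$$\|\Phi-1\|_*^2\le4\cdot2^{3\ell H+H-D}+2^{-H}\,\mathbb E[\Phi^2]\le5\cdot2^{-H}.\qquad∎$$

*Proof of Theorem 3.* Take the largest $\ell$ with $3BH\le k$. Since $BH=\Theta(H^2\ell^4)$, we have $H=\Theta(\sqrt k/\log^2k)$. Apply Lemmas 10 and 4. ∎

## 6 Proof of Theorem 4

We build a tree from the center $\hat p$ alone, and then show that its splits are likely to rank highly under the perturbed distribution. Constants in this section may depend on $c,\delta,\varepsilon$.

Let $\mathrm{Inf}_i(f)$ be the probability under $\mathcal D_{\hat p}$ that flipping $x_i$ changes $f$, and let $I(f)=\sum_i\mathrm{Inf}_i(f)$. Depth at most $k$ implies $I(f)\le k$. The orthonormal Fourier coefficients of a function $q$ under $\mathcal D_p$ are
$$\hat q_p(S)=\partial_Sq(p)\prod_{i\in S}\sigma_i,\qquad\text{where }\sigma_i=\sqrt{p_i(1-p_i)}\in[\delta,1].$$

**Lemma 11.** *If $f$ has one negation and depth at most $k$, then $I(f)=O(\sqrt{k\log k})$.*

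*Proof.* For $0\le s\le s_0:=c/\sqrt{k\ln k}$, let $\Pr_s$ and $I_s$ denote probability and total influence when the means are $\hat p_i+s$. The monotone coupling of these distributions follows an increasing chain. The expected number of changes of $f$ along it is $\int_0^{s_0}I_s\,ds$, which is at most $3$ by Fact 2. So some $s\le s_0$ has $I_s\le3/s_0$.

Fix a depth-$k$ tree for $f$ with no repeated queries on a path. Let $A_j$ be the event that it makes a $j$-th query and that flipping this variable changes $f$. Then $I_s=\sum_{j\le k}\Pr_s[A_j]$, and each $A_j$ is decided by a tree of depth at most $2k$.

Along a path of the latter tree, the log-likelihood ratio of $\Pr_0$ to $\Pr_s$ has increments of size $O(s)$, with conditional means $O(s^2)$ under $\Pr_0$. By Azuma's inequality, it exceeds a suitable constant with probability at most $1/k$. Hence $\Pr_0[A_j]\le O(\Pr_s[A_j])+1/k$. Summing over $j$ proves the lemma. ∎

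We use the two-function inequality of [OSSS05]. It says that if a tree computes a Boolean function $f$ and queries $x_i$ with probability $\rho_i$ under a product distribution, then every real function $g$ satisfies
$$|\mathrm{Cov}(f,g)|\le\sum_i\rho_i\,\mathbb E|g(x)-g(x^{(i)})|,$$
where $x^{(i)}$ is $x$ with coordinate $i$ resampled. Put $\eta=\varepsilon/4$.

**Lemma 12.** *There is $L=\Theta(\sqrt{k\log k})$ with the following property. If $f$ is as in Lemma 11 and has variance at least $\eta$ under $\mathcal D_{\hat p}$, then some $i$ satisfies*
$$\mathrm{Inf}_i(f)\ge\frac\eta{4k}\qquad\text{and}\qquad\mathbb E_\Delta\big[(\partial_if(p))^2\big]\ge e^{-L}.$$

*Proof.* Let $J=\{i:\mathrm{Inf}_i(f)\ge\eta/(4k)\}$, so that $|J|\le4k^2/\eta$. Apply the inequality above to $g=\mathbb E[f\mid x_{J^c}]$. It gives $\mathrm{Var}(g)=\mathrm{Cov}(f,g)\le\eta/4$. So nonempty sets disjoint from $J$ carry Fourier weight at most $\eta/4$ under $\mathcal D_{\hat p}$.

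Since $\sum_S|S|\hat f_{\hat p}(S)^2\le I(f)$, sets of size greater than $t=4I(f)/\eta$ also carry weight at most $\eta/4$. Hence for some $i\in J$, the sets of size at most $t$ that contain $i$ carry weight at least $\eta^2/(8k^2)$. Expanding around $\hat p$,
$$\mathbb E_\Delta\big[(\partial_if(p))^2\big]=\sum_{S\ni i}(\partial_Sf(\hat p))^2\,(c^2/3)^{|S|-1}\ge(c^2/3)^t\,\frac{\eta^2}{8k^2}.$$
Lemma 11 completes the proof. ∎

The next lemma turns this second-moment bound into one that holds with high probability. Its last step is the anti-concentration argument of [KST09].

**Lemma 13.** *Let $q$ be a difference of two Boolean functions of depth at most $k$, and let $L\ge1$. If $\mathbb E_\Delta[q(p)^2]\ge e^{-L}$, then $|q(p)|\ge k^{-O(L)}$ with probability at least $1-2e^{-L}$.*

*Proof.* Since $|q|\le1$, the set $A=\{p:q(p)^2\ge e^{-L}/2\}$ has probability at least $e^{-L}/2$. The law of $p$ is a $1$-Lipschitz image of a standard Gaussian. Gaussian concentration [Mau91] therefore gives
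$$\Pr[A]\cdot\Pr[\mathrm{dist}_2(p,A)>r]\le e^{-r^2/4}.$$
So except with probability $e^{-L}$, some $p'\in A$ has $\|p'-p\|_2^2\le12L$.

Suppose such a $p'$ exists, and put $w_i=(p_i'-p_i)/\sigma_i$. Then $q(p')=\sum_S\hat q_p(S)\prod_{i\in S}w_i$, and Cauchy–Schwarz gives
$$\tfrac12e^{-L}\le\prod_i(1+2w_i^2)\cdot\sum_S2^{-|S|}\hat q_p(S)^2\le e^{O(L)}\sum_S2^{-|S|}\hat q_p(S)^2.$$
By Parseval's identity, there is a fixed integer $t=O(L)$ such that $\sum_{|S|\le t}\hat q_p(S)^2\ge e^{-O(L)}$.

The indicator of a leaf has nonzero coefficients only on subsets $S$ of its path, each of magnitude at most $\delta^{-|S|}$ times the probability of the leaf. Thus $\sum_{|S|\le t}|\hat q_p(S)|\le2(1+k/\delta)^t$. It follows that some $S$ with $|S|\le t$ has $|\partial_Sq(p)|\ge\beta$, for a fixed $\beta=k^{-O(L)}$. Call such a set *large at $p$*. By Parseval's identity, at most $\beta^{-2}\delta^{-2t}$ sets are large at any $p$.

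Whether $S$ is large does not depend on $(p_i)_{i\in S}$. As a polynomial in those coordinates, $q$ is multilinear with leading coefficient $\partial_Sq(p)$. For every real $a$, we have $\mathbb E|p_i-a|^{-1/2}\le2/\sqrt c$. Integrating one coordinate at a time gives
$$\mathbb E\big[|q(p)|^{-1/2}\ \big|\ S\text{ is large}\big]\le(2/\sqrt c)^t\beta^{-1/2}.$$
By Markov's inequality and a sum over $S$, the probability that some set is large while $|q(p)|\le\zeta\beta$ is at most $\sqrt\zeta\,(2/\sqrt c)^t\beta^{-2}\delta^{-2t}$. This is at most $e^{-L}$ for a suitable $\zeta=k^{-O(L)}$. ∎

*Proof of Theorem 4.* Restrictions of $f$ still have one negation and depth at most $k$. Grow a tree as follows. At a node $\pi$, stop if $f_\pi$ has variance less than $\eta$ under $\mathcal D_{\hat p}$. Otherwise, query the variable given by Lemma 12.

**The tree is shallow and accurate.** Querying $x_i$ lowers the expected total influence by $\mathrm{Inf}_i(f_\pi)\ge\eta/(4k)$. So the expected depth under $\mathcal D_{\hat p}$ is at most $4k^2/\eta$. Cut the tree at depth $d=\lceil4k^2/\eta^2\rceil$ and label its leaves by majority. The leaves of low variance contribute error at most $2\eta$, and the cut contributes at most $\eta$. Since $\mathcal D_{\hat p}$ is the average of the distributions $\mathcal D_p$, the expected error under $\mathcal D_p$ is also at most $3\eta$.

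**Its splits rank highly.** Let $\tau=k^{-O(L)}$ be the bound from Lemma 13. Given $p$, turn into a leaf every node $\pi$ whose variable $x_i$ has $|\partial_if_\pi(p)|<\tau$. By Lemmas 12 and 13, this happens at any given node with probability at most $2e^{-L}$.

That event depends only on perturbations of variables outside $\pi$. The probability of reaching the node in the unpruned tree depends only on those inside $\pi$. So pruning adds at most $2de^{-L}\le\eta$ to the expected error, for a total of at most $4\eta=\varepsilon$.

At each remaining internal node, Lemma 1 shows that any $x_j$ with gain at least that of $x_i$ has $|\partial_jf_\pi(p)|\ge\delta\tau$. By Parseval's identity, there are at most $(\delta^2\tau)^{-2}$ such variables. The pruned tree is therefore $K$-greedy with $K=k^{O(L)}=2^{O(\sqrt k\log^{3/2}k)}$. ∎

## 7 Conclusion

Smoothing does not extend the guarantees for monotone targets even to targets with one negation. For this class, the number of splits that must be considered at each node to learn at polynomial depth is $2^{\tilde\Theta(\sqrt k)}$.

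Two questions remain. First, Theorem 4 does not bound the depth needed when $K=1$, which we know only to lie between $2^{\tilde\Omega(\sqrt k)}$ and $2^{O(k)}$. Second, our lower bound holds for almost every perturbation of the uniform distribution, whereas that of [BLQT21] holds for every balanced product distribution. How many negations does a target need in order to be hard under all of them?
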